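# Accuracy Limit for Inference of Interaction and Noise Intensities from Polynomially Many Spikes of Two Weakly Noisy Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mori and Kori used a linear approximation to infer the coupling strength and noise intensity of two synchronized oscillators from spike times. We show that, for weak noise $D$, no method improves the order of their accuracy while the number $n$ of spikes is polynomial in $1/D$ and at least $D^{-2}$. We treat the nonlinear model of two identical phase oscillators with stable in-phase synchrony and unknown smooth interaction and sensitivity functions. Their formulae have relative error $O(D+n^{-1/2})$ for polynomial $n$. Conversely, for any $M$ and arbitrarily close to any such system, we construct two systems whose parameters differ by a relative amount of order $D$, although the laws of their first $D^{-M}$ spikes are within $D^M$ in total variation. The limit persists even if both phases are recorded continuously outside one arbitrarily short arc of the cycle on which noise acts.

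---

The regularity of a synchronized rhythm, whether of heart cells or of chemical reactions, results from a competition between coupling and noise [1]. Experiments often record only one event per cycle, and the two effects must then be separated using the times of these events.

Building on their theory of period variability [2], Mori and Kori achieved this separation with three statistics and without specifying the interaction function [3]. The first cause of error that they list is the linear approximation. One might expect this error to be removable. The expansion in the noise intensity $D$ can be carried further, and a long record supplies many higher moments from which to determine the new coefficients.

In this paper, we prove that every such attempt fails unless the record is longer than any power of $1/D$. We also prove that the formulae of Ref. [3] attain the resulting limit, up to a constant, in the full nonlinear phase model.

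More recent methods use whole time series [4] or periodic forcing [5], or infer the degree of synchrony from spikes [6]. The closest lower bound known to us is Javeed's Cramér–Rao bound for Floquet multipliers [7], which concerns sampling error and decreases as the record grows. Minimax bounds for discretely observed diffusions [8, 9] concern the recovery of whole functions at fixed noise. Our bound concerns the two scalar parameters of Ref. [3], and its order is the same for all polynomial record lengths.

We first introduce the model. We measure phase in cycles and time in periods, and we absorb the coupling constant into the interaction function:

$$
d\theta_i=[1+J(\theta_i,\theta_j)]\,dt+\sqrt D\,Z(\theta_i)\,dW_i,\qquad (i,j)=(1,2),(2,1). \tag{1}
$$

The equation is of Itô type, and $W_1,W_2$ are independent Wiener processes. A *system* is a pair $(J,Z)$ of smooth functions, 1-periodic in each argument, with $J(\theta,\theta)=0$. We start from $\theta_1=\theta_2=0$. The spike time $t_i^{(k)}$ is the first time at which $\theta_i=k$.

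The quantities to be inferred are the effective coupling strength $\gamma$, written $|c|\kappa$ in Ref. [3], and the effective noise intensity $aD$, where

$$
\gamma=-\int_0^1(\partial_1J-\partial_2J)(\theta,\theta)\,d\theta,\qquad a=\frac12\int_0^1Z(\theta)^2\,d\theta . \tag{2}
$$

Fix any system $(J_0,Z_0)$ with $\gamma>0$ and $a>0$, and any integer $r\ge3$. Let $\mathcal N$ be the set of systems satisfying

$$
\|J-J_0\|_{C^r}+\|Z-Z_0\|_{C^r}\le\rho .
$$

Here $\rho>0$ is any radius small enough that $\gamma$ and $a$ are bounded away from zero on $\mathcal N$.

Given $n$ spikes of each oscillator, we take averages over $0\le k\le n-3$. Let $\hat\tau$ be the average of $t_1^{(k+1)}-t_1^{(k)}$. Let $V_m$ be the average of $(t_1^{(k+m)}-t_1^{(k)}-m\hat\tau)^2$, and let $\zeta^2$ be that of $(t_1^{(k+1)}-t_2^{(k+1)})^2$. Method I of Ref. [3] is

$$
\hat aD=V_1-\frac{(2V_1-V_2)^2}{3V_1-3V_2+V_3},\qquad \hat\gamma=\log\frac{V_2-2V_1}{V_3-2V_2+V_1}, \tag{3}
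$$

and method II is

$$
\hat aD=V_1-\sqrt{\frac{\zeta^2(2V_1-V_2)}{2}},\qquad \hat\gamma=-\log\Bigl[1-\sqrt{2(2V_1-V_2)/\zeta^2}\Bigr]. \tag{4}
$$

***Theorem 1 (lower bound).*** *Let $M\ge1$, and let $I\subset(0,1)$ be a closed interval of positive length on which $Z_0$ has no zero. There is $b>0$ such that, for every sufficiently small $D$, the set $\mathcal N$ contains two systems with the following properties.*

*(i) Their parameters satisfy*
$$
|\gamma-\tilde\gamma|\ge bD,\qquad |a-\tilde a|\ge bD. \tag{5}
$$

*(ii) They can be realized on one probability space so that, with probability at least $1-D^M$, we have $t_i^{(k)}=\tilde t_i^{(k)}$ for $i=1,2$ and all $k\le D^{-M}$.*

*(iii) On the same event and up to the last of these spikes, the trajectories $(\theta_1,\theta_2)$ and $(\tilde\theta_1,\tilde\theta_2)$ coincide except while all four phases lie in $I+\mathbb Z$.*

See Appendices A and B for the proof.

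***Theorem 2 (upper bound).*** *For any $M\ge1$ and $\eta>0$ there is $C$ with the following property. For all sufficiently small $D$, all systems in $\mathcal N$, and $C\le n\le D^{-M}$, both methods are well defined and satisfy*
$$
|\hat\gamma-\gamma|+|\hat a-a|\le C\,(D+n^{-1/2}) \tag{6}
$$
*with probability at least $1-\eta$.*

See Appendix C for the proof.

The theorems determine the best possible order of accuracy. Let $e(D,n)$ be the infimum of the errors in $\gamma$ that a method using both spike trains can guarantee, with probability $3/4$, throughout $\mathcal N$. An error below $bD/2$ would distinguish the two systems of Theorem 1, contradicting (ii). This is Le Cam's two-point argument. Thus, for each $M\ge2$ and small $D$,

$$
\tfrac12\,bD\le e(D,n)\le 2CD\qquad\text{for}\quad D^{-2}\le n\le D^{-M}. \tag{7}
$$

The same bounds hold for $a$, and hence, with other constants, for the relative error in $aD$.

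In particular, three variances computed from $D^{-2}$ spikes of one oscillator are as accurate, in order, as any analysis of $D^{-100}$ spikes of both. This remains true when the analyst knows $D$ and the natural period exactly, and knows $J$ and $Z$ to any fixed precision $\rho$. By (iii), finitely many additional checkpoint phases do not help, because $I$ can be chosen to avoid them. Some gap in the observation is needed for Theorem 1, since a complete trajectory gives $DZ^2$ exactly through its quadratic variation.

The origin of the limit can be described informally. Write $\theta_{1,2}=t+x\pm y$. A change of order $D$ in $\gamma$ adds a multiple of $Dy\partial_y$ to the generator of the motion. Now let a cubic interaction $y^3\partial_y$ act before a stretch of noise and be undone after it. The leading effect is the commutator

$$
[D\partial_y^2,\;y^3\partial_y]=6D\,y^2\partial_y^2+6D\,y\partial_y . \tag{8}
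$$

The first term is a noise whose strength depends on the lag $y$, and the second is its noise-induced drift. The first term can also be produced without the second. An interaction that accelerates both oscillators equally, in proportion to $y^2$, changes the time for which they are exposed to noise.

Neither interaction contributes to $\gamma$, yet together they imitate a change in $\gamma$. They also leave traces in other statistics. The main work is to cancel all these traces to any prescribed order, near any prescribed system.

Finally, we discuss the range of validity. The constant $b$ depends on $M$, $\mathcal N$, and $I$, and we do not compute it. Theorem 1 therefore does not exclude better inference from records of superpolynomial length. The two systems depend on $D$, and the construction varies both $J$ and $Z$. The bound thus applies to inference without an assumed function form, and it makes no claim about known parametric models.

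This paper has shown that the order of the linearization error in Ref. [3] cannot be improved by a different analysis of the same data. A higher order of accuracy requires structural information about the oscillators, a different kind of observation, or superpolynomially many spikes.

## Appendix A: Construction of the two systems

The construction has two parts. We first show that the propagator of the moments, to any fixed order, can be varied independently of the order-$D$ parts of $\gamma$ and $a$. We then transfer this property into $\mathcal N$.

We begin with notation. Put $x_{1,2}=x\pm y=\theta_{1,2}-t$, so that $\partial_{1,2}=\frac12(\partial_x\pm\partial_y)$, and let $\Delta=\partial_x^2+\partial_y^2$. We treat $D$ as a formal variable. We assign weight 1 to $x$ and $y$, weight 2 to $D$, and weight $-1$ to each derivative. For a fixed integer $L$, let $\mathcal R_L$ be the finite-dimensional space of power series in $x,y,D$ modulo terms of weight greater than $L$.

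Let $\mathfrak G$ consist of the formal sums of the monomials

$$
D^kx^ly^m\partial_x^p\partial_y^q,\qquad 1\le p+q\le k+1,\qquad m+q\ \text{even},
$$

that have nonnegative weight. The last condition excludes only $\partial_x$ itself, and each weight contains finitely many monomials. A commutator adds weights and has order at most the sum of the two orders minus one, so $\mathfrak G$ is a Lie algebra. Let $\mathfrak g$ be the subalgebra commuting with $\partial_x$, that is, the sums with $l=0$. Let $\mathfrak g_L$ be its image among the operators on $\mathcal R_L$.

A *stage* is a pair $u=(J,Q)$ of polynomials in $D$, with coefficients in $C_c^\infty(\mathbb R^2)$ and $C_c^\infty(\mathbb R)$ respectively, such that $J(\theta,\theta)=0$. The function $Q$ stands for $Z^2$, but for now it may have either sign. The generator

$$
\mathcal V_t=J(t+x_1,t+x_2)\partial_1+J(t+x_2,t+x_1)\partial_2+\frac D2\sum_iQ(t+x_i)\partial_i^2 ,
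$$

expanded at $x=y=0$, belongs to $\mathfrak G$. Define $U(s,t)$ by $\partial_tU(s,t)=U(s,t)\mathcal V_t$ and $U(s,s)=1$. This is a finite-dimensional linear equation on each $\mathcal R_L$. Put $U_t=U(-\infty,t)$ and $U=U[u]=U(-\infty,\infty)$.

Conjugation by $U_t^{\pm1}$ preserves $\mathfrak G$, because it is the flow of $\dot Y=[Y,\mathcal V_t]$ or its inverse. Since $[\partial_x,\mathcal V_t]=\partial_t\mathcal V_t$, differentiation in $t$ gives

$$
U_t(\partial_x+\mathcal V_t)U_t^{-1}=\partial_x . \tag{A1}
$$

Hence $U$ commutes with $\partial_x$, and any variation $\delta u$ of the stage yields

$$
X:=\delta U\,U^{-1}=\int U_t\,\delta\mathcal V_t\,U_t^{-1}\,dt\ \in\ \mathfrak g . \tag{A2}
$$

Define $\gamma$ and $a$ for a stage by Eq. (2), with integration over $\mathbb R$ and $Q$ in place of $Z^2$. Let $\gamma_1$ and $a_1$ be their coefficients of $D^1$. Let $\mathcal W(u)\subset\mathfrak g_L\oplus\mathbb R^2$ be the space of all triples $(X,\delta\gamma_1,\delta a_1)$ obtained at $u$, and let $\mathcal W$ be the span of all the $\mathcal W(u)$.

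The next lemma adapts the maximal-rank argument of control theory [10].

***Lemma 1.*** *There is a stage $u_*$ with $\mathcal W(u_*)=\mathcal W$. If $X$ and $Y$ are first components of elements of $\mathcal W$, then $([X,Y],0,0)\in\mathcal W$.*

*Proof.* Shifting a stage in phase does not change $U$, $\gamma_1$, or $a_1$. Place $u'$ after $u$, so far that finitely many variations spanning $\mathcal W(u)$ and $\mathcal W(u')$ are also separated. For the combined stage $uu'$, the operators $U$ multiply and the numbers $\gamma_1,a_1$ add. Therefore

$$
\mathcal W(uu')\supset\mathcal W(u)+\operatorname{Ad}U[u]\,\mathcal W(u'),
$$

where $\operatorname{Ad}$ conjugates the first component and fixes the others.

It follows that $\operatorname{Ad}U[u]$ maps the finite-dimensional space $\mathcal W$ into, and hence onto, itself. Differentiating $\operatorname{Ad}(U[u+s\,\delta u]U[u]^{-1})$ at $s=0$ proves the second assertion.

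Now choose $u_*$ with $\dim\mathcal W(u_*)$ maximal. The displayed inclusion forces $\operatorname{Ad}U[u_*]\mathcal W(u')\subset\mathcal W(u_*)$ for every $u'$. Hence $\mathcal W\subset\mathcal W(u_*)$. ∎

***Lemma 2.*** *$\mathcal W=\mathfrak g_L\oplus\mathbb R^2$.*

*Proof.* Let $\mathfrak p$ be the set of $X\in\mathfrak g$ whose image is a first component of an element of $\mathcal W$. Let $\mathfrak n\subset\mathfrak p$ be the set of those with $(X,0,0)\in\mathcal W$. Lemma 1 gives $[\mathfrak p,\mathfrak p]\subset\mathfrak n$. Multiplying a variation by $D$ gives $D\mathfrak p\subset\mathfrak p$.

If neither $u$ nor $\delta u$ depends on $D$, then each term in the expansion of $X$ in powers of $D$ lies in $\mathfrak n$. Indeed, $\delta\gamma_1=\delta a_1=0$, and multiplying $Q$ and $\delta Q$ by $s$ replaces $D$ by $sD$ in $X$.

*Step 1: variations of the zero stage.* Fix $h\in C_c^\infty(-1,1)$ with $\int h=1$ and $\int\theta h=\int\theta^2h=0$. For $m\ge1$, the variation

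$$
\delta J=h\Bigl(\frac{\theta_1+\theta_2}2\Bigr)\Bigl(\frac{\theta_1-\theta_2}2\Bigr)^m \tag{A3}
$$

gives $\delta\mathcal V_t=h(t+x)B_m$. Here $B_m=y^m\partial_y$ for odd $m$ and $B_m=y^m\partial_x$ for even $m$. At $u=0$, Eq. (A2) gives $X=B_m$. Similarly, $\delta Q=4h$ gives $X=D\Delta$. Multiplying two of these variations by $D$, we obtain

$$
(Dy\partial_y,-1,0)\in\mathcal W,\qquad (D^2\Delta,0,2)\in\mathcal W . \tag{A4}
$$

*Step 2: uncoupled stages.* Take $J=0$ and a nonzero $Q\ge0$ independent of $D$. Let $\varphi(\theta)$ be the formal series in $D$ solving

$$
\varphi+\frac D2Q(\varphi^2+\varphi')=\lambda .
$$

By recursion, its coefficient of $D^k$ is a polynomial in $\lambda$ with leading term $c_k(-Q/2)^k\lambda^{k+1}$, where $c_k>0$ is the $k$th Catalan number.

The operator $\partial_t+\mathcal V_t$ annihilates $\exp[\lambda x_i+\int_{-\infty}^{t+x_i}(\varphi-\lambda)\,d\theta]$, as well as products of such functions for $i=1,2$. Hence

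$$
U=\exp[\Psi(\partial_1)+\Psi(\partial_2)],\qquad \Psi(\lambda)=\int(\lambda-\varphi)\,d\theta .
$$

Taking $\delta Q=Q$ shows that, for every $k\ge1$, the space $\mathfrak p$ contains an operator $D^k(\partial_1^{k+1}+\partial_2^{k+1}+\text{lower order})$.

*Step 3: commutators.* For $D^kA\in\mathfrak g$ with $A$ independent of $D$, define the symbol as the part of $A$ of order $k+1$, with $\partial_x,\partial_y$ replaced by $\xi,\sigma$. Symbols of elements of $\mathfrak p$ are closed under the Poisson bracket $\{f,g\}=f_\sigma g_y-f_yg_\sigma$.

By Step 1, they include $\xi^2+\sigma^2$, all $y^m\sigma$ with $m$ odd, and all $y^m\xi$ with $m\ge2$ even. The bracket with $\xi^2+\sigma^2$ acts as $2\sigma\partial_y$, so they include $y\sigma\xi$. The identity

$$
\{y\sigma\xi,\,y^m\xi^p\}=m\,y^m\xi^{p+1}
$$

then gives all $y^m\xi^p$ with $m\ge2$ even and $p\ge1$. Repeated application of $\sigma\partial_y$ gives every $y^m\xi^p\sigma^q$ with $m+q$ even and positive and with $p+q\ge1$. Step 2 supplies the remaining symbols $\xi^{k+1}$, $k\ge1$.

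A monomial of $\mathfrak g$ with factor $D^k$ and order at most $k$ is either $D\partial_x$ or $D$ times a monomial of $\mathfrak g$. Induction on $k$ therefore gives

$$
\mathfrak g=\mathfrak p+\operatorname{span}\{D^k\partial_x:k\ge1\}. \tag{A5}
$$

The added elements are central in $\mathfrak g$, so $[\mathfrak g,\mathfrak g]\subset\mathfrak n$.

*Step 4: simultaneous coupling and noise.* Take $J=0$ and a $D$-independent $Q$ equal to 2 on $[-1,1]$. For $|t|<1$ we have $\mathcal V_t=D\Delta/2$. Put

$$
S_t=\sum_{k\ge0}\frac1{k!}\Bigl[\frac{D(t+x)}2\Bigr]^k\Delta^k .
$$

Then $\partial_tS_t=[\partial_x,S_t]=S_t\mathcal V_t$. Together with Eq. (A1), this shows that $H=U_tS_t^{-1}$ is independent of $t\in(-1,1)$ and commutes with $\partial_x$.

Modulo $D^3$, we have

$$
\log U_t=\int_{s<t}\mathcal V_s\,ds+\frac12\iint_{s'<s<t}[\mathcal V_{s'},\mathcal V_s]\,ds'\,ds,\qquad
\log S_t=(t+x)\Bigl(\frac D2\Delta-\frac{D^2}4\partial_x\Delta\Bigr).
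$$

Both expressions lie in $\mathfrak G$. By the Baker–Campbell–Hausdorff formula, $\log H\in\mathfrak g$ modulo $D^3$.

Apply the variation (A3), and consider

$$
X'=H^{-1}XH=\int S_t\,h(t+x)B_m\,S_t^{-1}\,dt .
$$

Its terms in $D$ and $D^2$ differ from those of $X$ by commutators in $\mathfrak g$. They therefore lie in $\mathfrak n$.

To compute them, write

$$
S_t=\sum_jA_j(t+x)^j,\qquad B_mS_t^{-1}=\sum_j(t+x)^jA_j',
$$

where $A_j$ and $A_j'$ are $O(D^j)$ and contain neither $x$ nor $t$. The moment conditions on $h$ give $X'=A_0A_0'+O(D^3)$. Moving the factors $t+x$ to the right in $S_t$ yields

$$
A_0=1-D\partial_x+\frac{D^2}2(3\partial_x^2+\partial_y^2)+O(D^3).
$$

For $m=1$ we have $A_0'=y\partial_y$. For $m=2$ we have $A_0'=y^2(\partial_x-D\Delta/2)+O(D^2)$. Consequently,

$$
Dy\partial_y\partial_x,\qquad D^2(3\partial_x^2+\partial_y^2)\,y\partial_y,\qquad Dy^2(3\partial_x^2+\partial_y^2)\quad\in\ \mathfrak n . \tag{A6}
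$$

We reduce these three operators modulo commutators. Every monomial of $\mathfrak g$ with $m\ne q$ is a multiple of its commutator with $y\partial_y$. In addition,

$$
\begin{aligned}
[D\Delta,\,y^2\partial_x]&=D(4y\partial_y+2)\partial_x,\\
[D\Delta,\,Dy^2\partial_x^2]&=D^2(4y\partial_y+2)\partial_x^2,\\
[D\Delta,\,y^3\partial_y]&=6D(y^2\partial_y^2+y\partial_y).
\end{aligned}
$$

The operators (A6) thus reduce to $-\frac12D\partial_x$, $-\frac32D^2\Delta$, and $-Dy\partial_y$, all of which belong to $\mathfrak n$. The first gives $\mathfrak p=\mathfrak g$ by Eq. (A5). The other two, compared with Eq. (A4), show that $(0,0,1)$ and $(0,1,0)$ lie in $\mathcal W$. ∎

We now transfer the result into $\mathcal N$. Let $\alpha_1<\dots<\alpha_5$ divide $I$ into six equal parts.

***Lemma 3.*** *For every $L$ there are two families of systems in $\mathcal N$, smooth jointly in the phases and in $D\in[0,1]$, with the following properties. Their sensitivity functions have no zero on $I$. Their coefficients agree unless a phase lies in $(\alpha_2,\alpha_3)+\mathbb Z$. They have the same $U(\alpha_1,\alpha_4)$ on $\mathcal R_L$, and they satisfy Eq. (5) for some $b>0$ and all small $D$.*

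*Proof.* Put $\Phi=(U,\gamma_1,a_1)$, with $U$ regarded as a matrix on $\mathcal R_L$, and let $N=\dim\mathfrak g_L+2$. By Lemmas 1 and 2, there are stages $u_*,w_1,\dots,w_N$ such that the derivatives of $\Phi$ at $u_*$ in the directions $w_j$ are independent.

We may assume that all these stages are supported at phases in $(\alpha_2,\alpha_3)$. To see this, divide the phase arguments and $D$ by $\beta>0$ in $J$ and $Q$. This conjugates $U$ by the substitution $(x,y,D)\mapsto(x,y,D)/\beta$, divides $\gamma_1$ by $\beta$, and fixes $a_1$. It preserves the independence and scales the supports by $\beta$. We take $\beta$ small and then shift in phase.

Choose a smooth $\chi$ supported in the interior of $I$ and equal to 1 near $[\alpha_1,\alpha_5]$. Define

$$
u_0=\bigl(\chi(\theta_1)\chi(\theta_2)J_0,\ \chi Z_0^2\bigr),\qquad u(s,c)=(1-s)u_0+su_*+\sum_jc_jw_j .
$$

The map $\Phi(u(s,c))$ is entire in $(s,c)$, because $U$ solves a linear equation whose coefficients are affine in these parameters. Some $N\times N$ minor of $\partial_c\Phi$ at $c=0$ is nonzero for $s=1$. It is therefore nonzero for arbitrarily small $s$. Fix such an $s$.

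Near $c=0$, the map $c\mapsto\Phi$ has rank $N$. By Eq. (A2), the map $c\mapsto U$ has rank at most $N-2$, so its rank there is exactly $N-2$. By the constant rank theorem, its level set through $0$ is a two-dimensional surface on which $(\gamma_1,a_1)$ are local coordinates. Choose a small $c$ on this surface at which both coordinates differ from their values at $0$.

Add to $(J_0,Z_0^2)$ the periodic extension of $u(s,0)-u_0$ or of $u(s,c)-u_0$. Recover $Z$ as the square root with the sign of $Z_0$. Since $Z_0$ has no zero on $I$, both families are smooth and lie in $\mathcal N$ when $s$ and $c$ are small.

The two stages have the same $U$, and the same invertible factors $U(-\infty,\alpha_1)$ and $U(\alpha_4,\infty)$. Hence they have the same $U(\alpha_1,\alpha_4)$. So do the periodic systems, because $\chi=1$ on this interval. Finally, $\gamma-\tilde\gamma$ and $a-\tilde a$ are polynomials in $D$ with nonzero linear coefficients. This gives Eq. (5). ∎

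## Appendix B: Proof of Theorem 1

The proof has three steps: (i) control of the lag over a long record, (ii) comparison of the two systems across the interval $I$, and (iii) a joint realization of their trajectories.

Put $\epsilon=\sqrt D$. We call a quantity *negligible* if it is $O(\epsilon^p)$ for every $p$. The scaled deviations $v_i=(\theta_i-t)/\epsilon$ obey

$$
dv_i=\epsilon^{-1}J(t+\epsilon v_i,t+\epsilon v_j)\,dt+Z(t+\epsilon v_i)\,dW_i . \tag{B1}
$$

The coefficients are Lipschitz uniformly in $\epsilon$, and the drift vanishes at $v=0$. Let $R$ be one plus the norm of the initial value.

We use the standard small-noise expansion [11]. It follows from Taylor's formula and the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities. In every $L^p$ norm of the supremum over a bounded time interval, it gives $v=O(R)$ and

$$
v=\sum_{j=0}^K\epsilon^jv^{(j)}+O(\epsilon^{K+1}R^{K+2}). \tag{B2}
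$$

The process $v^{(0)}$ is Gaussian. Each $v^{(j)}$ is $O(R^{j+1})$ and is a sum of iterated Wiener integrals of order at most $j+1$. For $K\le1$, the constants are uniform over $\mathcal N$. For the families of Lemma 3, the expansion holds for every $K$, with the dependence of $J$ and $Z$ on $D$ also expanded.

*Step (i).* Let $z_k=(\theta_2-\theta_1)(t_1^{(k)})/\epsilon$, and let $\mathcal F_k$ be the history up to $t_1^{(k)}$. Restart the clock at this spike and subtract $k$ from the phases, so that $v(0)=(0,z_k)$.

Let $\tau_{1,m}$, $m=1,2,3$, and $\tau_{2,1}$ be the ensuing passage times of the respective oscillators through $m$ and $1$. We cut them off at time 4 or when $\theta_1$ reaches 3, whichever comes first. The cutoff has no effect if $\epsilon\sup_{t\le4}|v|<1/2$, and then

$$
\tau_{i,m}-m=-\epsilon\,v_i(\tau_{i,m}). \tag{B3}
$$

In every case $|\tau_{i,m}-m|\le6\epsilon\sup_{t\le 4}|v|$. Equation (B2) and the BDG inequality therefore give

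$$
v(\tau_{i,m})=v^{(0)}(m)+O(\epsilon^{1/2}R^2).
$$

Moreover, $v_2^{(0)}(1)-v_1^{(0)}(1)$ equals $e^{-\gamma}z_k$ plus a centered Gaussian variable of bounded variance.

Let $\nu$ be the first $k$ for which $|z_k|>\epsilon^{-1/4}$ or $t_1^{(k)}-t_1^{(k-1)}>4$. With $z_{k+1}$ evaluated at the cut-off time, Minkowski's inequality gives

$$
\|z_{k+1}\mathbf 1_{k<\nu}\|_p\le e^{-\gamma}\|z_k\mathbf 1_{k<\nu}\|_p+C_p .
$$

Since $z_0=0$, iteration and Markov's inequality yield

$$
\sup_k\|z_k\mathbf 1_{k<\nu}\|_p\le C_p',\qquad \Pr(\nu\le D^{-M}+1)\ \text{is negligible}, \tag{B4}
$$

uniformly over $\mathcal N$. Consequently, for each $\delta>0$, outside an event of negligible probability,

$$
|\theta_i(t_1^{(k)}+t)-k-t|\le\epsilon^{1-\delta}\qquad(k\le D^{-M},\ 0\le t\le4,\ i=1,2). \tag{B5}
$$

*Step (ii).* Fix an integer $K\ge4M+1$, and take the families of Lemma 3 with $L=4K$. Start both at time $\alpha_1$ from the same point, with $|v|\le\epsilon^{-\delta}$. We claim that, for sufficiently small $\delta$, the two laws of $v(\alpha_5)$ are within $O(\epsilon^K)$ in total variation.

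For a smooth test function $G$, Eq. (B2) and Taylor's formula give

$$
E\,G(v(\alpha_4))=\sum_{j=0}^K\epsilon^jE_j(G)+O\bigl(\epsilon^{K+1}R^{C}\|G\|_{C^{K+1}}\bigr), \tag{B6}
$$

where $C$ depends only on $K$. Each $E_j(G)$ is a sum of terms $E[Y\,\partial^\beta G(v^{(0)}(\alpha_4))]$. Here $|\beta|\le j$, and $Y$ is a sum of Wiener integrals of order at most $2j$.

The law $\mu$ of $v^{(0)}(\alpha_4)$ is a nondegenerate Gaussian, because $Z$ has no zero on $I$. The conditional expectation of $Y$ given $v^{(0)}(\alpha_4)$ is a polynomial of degree at most $2j$. Integration by parts, as in Watanabe's expansions [12], now gives

$$
E_j(G)=\int G\,q_j\,d\mu ,
$$

where $q_j$ is a polynomial of degree at most $3j$. For a fixed initial point, the expansion also holds for polynomial $G$, with remainder $O(\epsilon^{K+1})$.

Let $P$ be a homogeneous polynomial of degree $d\le3K$, and represent $U(t,\alpha_4)P$ by its terms of weight at most $L$. Applying $\partial_t$ plus the exact generator to this polynomial leaves a remainder $O((|x|+|y|+\epsilon)^{L+1})$. For a fixed initial point, Itô's formula therefore gives

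$$
\epsilon^d\,E\,P(v(\alpha_4))=[U(\alpha_1,\alpha_4)P]\bigl(\epsilon v(\alpha_1),\epsilon^2\bigr)+O(\epsilon^{L+1}).
$$

By Lemma 3, the two systems have the same $E_j(P)$ for all $j\le K$ and $d\le3K$. The case $j=0$ shows that they have the same $\mu$. The polynomial $q_j-\tilde q_j$ is then orthogonal to itself in $L^2(\mu)$, so it vanishes. Thus the sums in Eq. (B6) agree for every $G$.

It remains to remove the smoothness requirement. Let $F$ be continuous with $|F|\le1$. For the first system, put

$$
G(t,v)=E[F(v(\alpha_5))\mid v(t)=v],\qquad \alpha_4\le t<\alpha_5,
$$

and set $R_1=\epsilon^{-2\delta}$. On $|v|\le3R_1$, the function $G$ solves a uniformly parabolic backward equation. Its diffusion coefficients and their derivatives are $O(1)$, and its drift and the drift's derivatives are $O(R_1)$.

We use the interior Schauder estimate [13]. For a uniformly parabolic equation on a unit cylinder, with coefficients bounded together with all their derivatives, it bounds each interior derivative of a solution by a constant times the supremum of the solution. Rescaling cylinders of radius $1/R_1$ gives

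$$
|\partial^\beta G(\alpha_4,v)|\le C_\beta R_1^{|\beta|}\qquad(|v|\le2R_1).
$$

Both processes stay in $|v|\le R_1$ except with negligible probability. In that region their equations coincide for $\alpha_4\le t\le\alpha_5$. We may therefore apply Eq. (B6), for both systems, to $G(\alpha_4,\cdot)$ times a cutoff that equals 1 on $|v|\le R_1$ and vanishes for $|v|\ge2R_1$.

The two expectations of $F$ differ by $O(\epsilon^{K+1-C'\delta})$, uniformly in $F$, where $C'$ depends only on $K$. Taking $\delta$ small proves the claim.

*Step (iii).* Drive the two systems with the same noise, except during the following windows. A window opens when $\theta_1$ first reaches $k+\alpha_1$, and it lasts for the time $\alpha_5-\alpha_1$. If the states agree at its opening and the lag is at most $\epsilon^{1-\delta}$, draw the two final states from a maximal coupling. Fill in each path from its conditional law given its final state. By Step (ii), the final states agree with probability $1-O(\epsilon^K)$. After any failure, continue the systems independently. The strong Markov property shows that each system has its correct law.

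Apply Eq. (B5) to both systems, with $\delta/2$ in place of $\delta$. Outside a negligible event, the lag condition always holds. Until a failure, all four phases also lie in $I+\mathbb Z$ during the windows, and no phase visits $(\alpha_2,\alpha_3)+\mathbb Z$ outside them. Pathwise uniqueness then keeps the trajectories equal outside the windows, where all the spikes occur.

The total probability of failure is $O(D^{-M}\epsilon^K)$, which is at most $D^M$ for small $D$. This proves parts (ii) and (iii) of Theorem 1. Part (i) is contained in Lemma 3. ∎

## Appendix C: Derivation of Eq. (6)

We must show that the errors of relative order $\epsilon$ cancel. Restart at a spike as in Appendix B, with $v(0)=(0,z)$, and write

$$
v=g+\epsilon f+O(\epsilon^2).
$$

Remainders in this appendix may contain a fixed power of $1+|z|$, and they are uniform over $\mathcal N$. The leading term solves $dg=A(t)g\,dt+Z(t)\,dW$, where

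$$
A(t)=\frac12(\partial_1J-\partial_2J)(t,t)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

The drift of $f$ is $Af$ plus a quadratic form in $g$, and its noise terms are $Z'(t)g_i\,dW_i$. Under $(z,W)\mapsto(-z,-W)$, the process $g$ is odd and $f$ is even.

We first establish a replacement rule. *In a product of components of $g$ and $f$ evaluated at the times $\tau_{i,m}$, replacing each $\tau_{i,m}$ by $m$ changes the expectation by $O(\epsilon)$.*

Each increment between $m$ and $\tau=\tau_{i,m}$ is a drift term of size $O(\epsilon)$ plus an integral

$$
\int_0^4(\mathbf 1_{s\le\tau}-\mathbf 1_{s\le m})\,\sigma_s\,dW_s,\qquad \sup_s|\sigma_s|=O(1)\ \text{in every }L^p .
$$

The increment is $O(\epsilon^{1/2})$ by the BDG inequality, so terms containing two or more increments are $O(\epsilon)$.

In a term with one increment, the other factor $Y$ is a polynomial in values of $g,f$ at fixed times. The equations for $g,f$ preserve polynomials of bounded degree when $f$ is counted twice. Hence the conditional expectations of $Y$ are polynomials in present and past values, with bounded coefficients. Thus $Y=EY+\int\psi_s\,dW_s$ with $\sup_s|\psi_s|=O(1)$ in every $L^p$. The Itô isometry bounds the remaining contribution by $E[\,|\tau-m|\sup|\sigma|\sup|\psi|\,]=O(\epsilon)$. This proves the rule.

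Next, let $\tau,\tau'$ be passage times with the same $m$, and suppose that $\tau=\tau'$ or $i\ne j$. We claim that

$$
E[v_i(\tau)v_j(\tau')]=E[g_i(m)g_j(m)]+\epsilon P(z)+O(\epsilon^2), \tag{C1}
$$

where $P$ is an odd polynomial of degree at most 3 with bounded coefficients.

Let $\tilde g(t)$ be $g(t)$ transported to time $m$ by the noiseless linear flow. This is a Gaussian martingale, and

$$
g(\tau)=\tilde g(\tau)+(\tau-m)A(m)g(\tau)+O(\epsilon^2).
$$

By Eq. (B3), the difference between $v_i(\tau)v_j(\tau')$ and $\tilde g_i(\tau)\tilde g_j(\tau')$ is $\epsilon$ times a combination of products of types $ggg$ and $gf$, up to $O(\epsilon^2)$. By the replacement rule and parity, the expectation of this combination is an odd polynomial in $z$ of degree at most 3, up to $O(\epsilon)$.

Put $c_{ij}(t)=E[\tilde g_i(t)\tilde g_j(t)]$. The quadratic covariation of $\tilde g$ is deterministic, so optional stopping gives

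$$
E[\tilde g_i(\tau)\tilde g_j(\tau')]=E\,c_{ij}(\tau\wedge\tau')=c_{ij}(m)+\delta_{ij}Z(0)^2\,E[\tau\wedge\tau'-m]+O(\epsilon^2).
$$

The middle term vanishes if $i\ne j$. If $\tau=\tau'$, Eq. (B3) and the replacement rule show that it is a multiple of $\epsilon z$, up to $O(\epsilon^2)$. This proves Eq. (C1).

We now average over the record. A bar denotes the average over $0\le k\le n-3$, and $O_P$ denotes a bound in probability, uniform over $\mathcal N$ and $n\le D^{-M}$. By Eq. (B5), the cut-off passage times give the true spike times outside a negligible event.

Let $Y_k$ be any of the polynomial quantities above, computed after the $k$th spike. It is $\mathcal F_{k+3}$-measurable. The variables $(Y_k-E[Y_k\mid\mathcal F_k])\mathbf 1_{k<\nu}$ are therefore uncorrelated at distance three or more, and their variances are bounded by Eq. (B4). Thus

$$
\overline Y=\overline{E[Y_k\mid\mathcal F_k]}+O_P(n^{-1/2}). \tag{C2}
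$$

Equation (B4) also shows that every power of $1+|z_k|$ has average $O_P(1)$.

In the linear system, $g_2(m)-g_1(m)$ is Gaussian with mean $e^{-m\gamma}z$ and variance $d^2(1-e^{-2m\gamma})$. The constant $d^2$ is bounded above and away from zero on $\mathcal N$. The sum $g_1(m)+g_2(m)$ is independent of this difference, with mean $z$ and variance $4ma$. Hence

$$
E[g_1(m)^2]=ma+\tfrac14(1-e^{-m\gamma})^2z^2+\tfrac14d^2(1-e^{-2m\gamma}). \tag{C3}
$$

Apply Eq. (C2) and the replacement rule first to $z_{k+1}$ and then to $z_{k+1}^3$. Since $e^{-\gamma}$ is bounded away from 1, we obtain

$$
\overline z,\ \ \overline{z^3}=O_P(\epsilon+n^{-1/2}).
$$

The term $\epsilon P(z)$ in Eq. (C1) therefore has average $O_P(D+n^{-1/2})$. Applying Eqs. (C1) and (C2) to $z_{k+1}^2$ now gives

$$
\overline{z^2}=d^2+O_P(D+n^{-1/2}).
$$

By Eq. (B3) and the replacement rule, the average of $t_1^{(k+m)}-t_1^{(k)}-m$ is $\epsilon\,O_P(\epsilon+n^{-1/2})$. Replacing $\hat\tau$ by 1 thus changes $V_m/D$ by only $O_P(D+n^{-1})$. Equations (B3) and (C1)–(C3) finally give

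$$
\frac{V_m}D=ma+\frac{d^2}2(1-e^{-m\gamma})+O_P(D+n^{-1/2}),\qquad \frac{\zeta^2}D=d^2+O_P(D+n^{-1/2}).
$$

Without the remainders, Eqs. (3) and (4) return $a$ and $\gamma$ exactly. These formulae are smooth functions of $V_m/D$ and $\zeta^2/D$ near the leading values, uniformly over $\mathcal N$. Equation (6) follows. ∎
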